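# Excess Risk of Gradient Learning With the Mode-Induced Loss: A Short Proof by Ridge Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse gradient learning with the mode-induced loss (SGLML) selects variables without a parametric model and is designed to resist non-Gaussian noise. Its main guarantee is an excess risk bound of Chen et al., whose proof passes through an auxiliary nonconvex learning problem and two Rademacher averages. We give a shorter proof, in which an explicit ridge approximation replaces the auxiliary problem and a single deviation estimate controls the sample error. The only result quoted beyond elementary facts is McDiarmid's inequality. The argument yields an oracle inequality for every bounded Mercer kernel, from which the published theorem follows with its printed constants and rate. We also show that the eigenvalue assumption of that theorem is degenerate for a fixed kernel. The oracle inequality does not need this assumption.**

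***Index Terms*— Excess risk, gradient learning (GL), learning theory, mode-induced loss, ridge approximation.**

## I. Introduction

A covariate matters to a smooth regression function when the corresponding partial derivative is nonzero. Gradient learning (GL) [2] turns this observation into a variable selection method by estimating the gradient in a reproducing kernel Hilbert space (RKHS). Later variants use a sparse penalty [3], a data-dependent hypothesis space [4], or the correntropy-induced loss [5]. Chen et al. [1] combine a sparse coefficient penalty with the loss of modal regression [6], and call the resulting estimator SGLML.

Their main result [1, Theorem 1] bounds the regularized excess risk. One difficulty is that the target gradient lies in the whole RKHS, whereas the estimator lies in a sample-dependent subspace and is penalized through its coefficients. Another is that the empirical risk is a sum over dependent pairs. In [1], the first is handled by a second regularized minimizer, a stepping-stone device of the kind used in [7]. The second is handled by the two-part splitting of [3] and Rademacher complexity theory [8]. We know of no other proof of the theorem.

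This article makes three contributions.

1) We remove the stepping-stone problem. The residuals of a ridge fit are proportional to its coefficients, so one inner-product identity bounds both the increase in loss and the penalty.
2) We bound the sample error by one supremum, with the proof written out in full. Together, the two steps give an oracle inequality with no restriction on eigenvalue growth.
3) We deduce both assertions of [1, Theorem 1] as printed. This includes a constant and an exponent that the estimates in [1] do not supply (see Section II-B).

Table I compares the two arguments.

TABLE I
INGREDIENTS OF THE TWO PROOFS

| Ingredient | Chen et al. [1] | This article |
|---|---|---|
| Comparison function | Minimizer of a second nonconvex problem | Explicit linear formula |
| Bound on its penalty | Representer theorem, stationarity equations, invertible kernel matrix | One inner-product identity |
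| Suprema to estimate | Two | One |
| Uses of McDiarmid's inequality | Two | One |
| Complexity results quoted | Symmetrization, contraction, kernel class bound | None; (7) is proved directly |

Section II describes the estimator, the known bound, and the sources of our techniques. Section III contains the proofs, and Section IV concludes.

## II. Preliminaries and Related Works

### A. Sparse GL With the Mode-Induced Loss

Let $\mathcal X\subset\mathbb R^p$ be compact. The sample $D=\{z_i=(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with input marginal $\rho_{\mathcal X}$. The gradient of the target function is denoted by $\mathbf g^*$.

Let $K$ be a Mercer kernel on $\mathcal X$, that is, continuous, symmetric, and positive semidefinite. Its RKHS is $\mathcal H_K$, and $\mathcal H_K^p$ carries the inner product $\langle\mathbf g,\mathbf h\rangle=\sum_l\langle g_l,h_l\rangle_K$. Both norms are written $\|\cdot\|_K$. The matrix $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{i,j}$ has largest eigenvalue $\|\mathbf K\|$.

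The space $\mathcal H_{K,D}^p$ consists of those $\mathbf g$ whose components lie in the span of $K(\cdot,\mathbf x_1),\dots,K(\cdot,\mathbf x_n)$. Given constants $\pi_l>0$, put $\pi_0=\min_l\pi_l$ and

$$\Omega(\mathbf g)=\sum_{l=1}^p\pi_l\Omega(g_l),\qquad \Omega(g_l)=\inf\Big\{\|\boldsymbol\alpha\|_2: g_l=\sum_{j=1}^n\alpha_jK(\cdot,\mathbf x_j)\Big\}.$$

For a modal kernel $\phi$ and a bandwidth $\sigma>0$, let $\psi_\sigma(t)=(\phi(0)-\phi(t/\sigma))/\sigma$. With a weight function $w$, the loss on the pair $z=(\mathbf x,y)$, $z'=(\mathbf u,v)$ is

$$\ell_{\mathbf g}(z,z')=w(\mathbf x,\mathbf u)\,\psi_\sigma\big(y-v-\mathbf g(\mathbf u)^T(\mathbf x-\mathbf u)\big).$$

The expected and empirical risks are

$$\mathcal E(\mathbf g)=\iint\ell_{\mathbf g}\,d\rho\,d\rho,\qquad \mathcal E_D(\mathbf g)=\frac1{n^2}\sum_{i,j=1}^n\ell_{\mathbf g}(z_i,z_j).$$

For $\lambda>0$, the SGLML estimator is any

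$$\hat{\mathbf g}\in\mathop{\arg\min}_{\mathbf g\in\mathcal H_{K,D}^p}\{\mathcal E_D(\mathbf g)+\lambda\Omega(\mathbf g)\}.\tag{1}$$

### B. The Excess Risk Bound

Write

$$\mathcal R=\mathcal E(\hat{\mathbf g})+\lambda\Omega(\hat{\mathbf g})-\Big\{\mathcal E(\mathbf g^*)+\lambda\sum_{l=1}^p\pi_l\|g_l^*\|_K^2\Big\},\qquad T=\frac{n^{(\mu-1)/2}\phi(0)\tilde C}{\lambda\sigma^3\pi_0}.$$

Here $\tilde C$ bounds the inputs, and $\|\mathbf K\|=O(n^\mu)$ with $0\le\mu<1$. Theorem 1 of [1] asserts that, with confidence $1-\delta$,

$$\mathcal R\le\frac{2p\|\phi'\|_\infty\tilde C}{\sigma^2\sqrt n}+\frac{8\phi(0)}{\sigma}\sqrt{\frac{\ln(2/\delta)}n}+T.\tag{2}$$

For $\lambda=n^{-\nu}$ and $\sigma=n^{-\zeta}$ with $\nu,\zeta>0$ and $\gamma:=1-\mu-3\zeta-\nu>0$, it further asserts that

$$\mathcal R\le Cn^{-\gamma/2}\ln(2/\delta)\tag{3}$$

with the same confidence, where $C$ is independent of $n$ and $\delta$.

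Two points need care. Proposition 4 of [1] produces $4\|\phi'\|_\infty T$ in place of $T$. Also, (3) does not follow from (2) by substitution, because $T$ has order $n^{-\gamma/2+(3\zeta+\nu)/2}$. We prove both (2) and (3) as printed.

### C. Related Techniques

Ridge approximations with small coefficients are a known tool. The closest use we know is Bach's analysis of random features [9]. We need accuracy only at the sample points, where the estimate is deterministic.

The ideas behind our deviation estimate are classical. Averaging over disjoint pairs is due to Hoeffding [10] and is used for pairwise learning in [11]. Inequality (7) merges symmetrization with the one-coordinate proof of the contraction principle [12], [13]. Lemma 2 and Remark 1 are elementary relatives of the spectral convergence of kernel matrices [14].

## III. Learning Theory Analysis

The following conditions are contained in the setting and assumptions of [1]. We do not need its conditions on the output range, the input density, or the second moment of $\phi$.

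*Assumption 1:* On $\mathcal X$, we have $0\le w\le1$, $K(\mathbf x,\mathbf x)\le1$, and $\|\mathbf x\|_2\le\tilde C$ with $\tilde C>0$. The function $\phi$ is differentiable, $0\le\phi\le\phi(0)$, and $0<\|\phi'\|_\infty<\infty$.

*Assumption 2:* There are $c>0$ and $\mu\in[0,1)$ such that $\|\mathbf K\|\le cn^\mu$ almost surely for every $n$.

*Assumption 3:* $\mathbf g^*\in\mathcal H_K^p$.

Assumption 2 is the condition $\|\mathbf K\|=O(n^\mu)$ in the form used in [1, Proposition 4], where $c$ is taken to be 1. Remark 1 covers the weaker reading in probability.

Let $S$ be the support of $\rho_{\mathcal X}$, and set

$$B=\frac{\phi(0)}\sigma,\qquad L=\frac{\|\phi'\|_\infty}{\sigma^2},\qquad a=\frac{2L\tilde C}{\sqrt n},\qquad \kappa=\max_{\mathbf x\in S}\sqrt{K(\mathbf x,\mathbf x)}\le1.$$

We use only three properties of the loss, all immediate from Assumption 1:

$$0\le\ell_{\mathbf g}\le B,\qquad \ell_{\mathbf g}(z,z)=0,\qquad |\ell_{\mathbf g}(z,z')-\ell_{\mathbf h}(z,z')|\le L\big|(\mathbf g-\mathbf h)(\mathbf u)^T(\mathbf x-\mathbf u)\big|.\tag{4}$$

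We first compare the estimator with an arbitrary element of the RKHS.

*Proposition 1:* Under Assumption 1, for every sample and every $\mathbf g\in\mathcal H_K^p$,

$$\mathcal E_D(\hat{\mathbf g})+\lambda\Omega(\hat{\mathbf g})\le\mathcal E_D(\mathbf g)+\sum_{l=1}^p\sqrt{a\lambda\pi_l}\,\|g_l\|_K.\tag{5}$$

*Proof:* Put $t_l=\lambda\pi_l/a$ and define $\mathbf h\in\mathcal H_{K,D}^p$ by

$$\boldsymbol\alpha_l=(\mathbf K+t_lI)^{-1}\big(g_l(\mathbf x_j)\big)_{j=1}^n,\qquad h_l=\sum_j\alpha_{lj}K(\cdot,\mathbf x_j).$$

Then $(g_l-h_l)(\mathbf x_j)=t_l\alpha_{lj}$, so the reproducing property gives

$$t_l\|\boldsymbol\alpha_l\|_2^2=\langle h_l,g_l-h_l\rangle_K=\tfrac14\|g_l\|_K^2-\|h_l-\tfrac12g_l\|_K^2\le\tfrac14\|g_l\|_K^2.$$

By (4) and the Cauchy–Schwarz inequality,

$$\mathcal E_D(\mathbf h)-\mathcal E_D(\mathbf g)\le\frac{2L\tilde C}n\sum_{l,j}t_l|\alpha_{lj}|\le a\sum_lt_l\|\boldsymbol\alpha_l\|_2=\lambda\sum_l\pi_l\|\boldsymbol\alpha_l\|_2.$$

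The last expression also bounds $\lambda\Omega(\mathbf h)$, and by the previous display it is at most $\frac12\sum_l\sqrt{a\lambda\pi_l}\|g_l\|_K$. Comparing $\hat{\mathbf g}$ with $\mathbf h$ in (1) proves (5). ∎

To pass from empirical to expected risk, we use McDiarmid's inequality [15].

*Lemma 1:* Suppose that a measurable function $Z$ of $n$ independent variables changes by at most $b$ when any one variable is changed. Then $Z\le\mathbb EZ+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

*Proposition 2:* Let Assumption 1 hold, and fix $\mathbf g\in\mathcal H_K^p$, $r\ge0$, and $0<\delta\le1$. With confidence $1-\delta$, every $\mathbf h\in\mathcal H_K^p$ with $\|\mathbf h\|_K\le r$ satisfies

$$\mathcal E(\mathbf h)-\mathcal E(\mathbf g)\le\mathcal E_D(\mathbf h)-\mathcal E_D(\mathbf g)+4B\sqrt{\frac{\ln(2/\delta)}n}+\frac{4\kappa L\tilde Cr}{\sqrt n}.\tag{6}$$

*Proof:* For $n=1$, we have $\mathcal E_D=0$ and the left side is at most $B$, so assume $n\ge2$. All suprema below are over the ball of radius $r$. They are measurable because $\mathcal H_K$ is separable.

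For a pair $\xi=((\mathbf x,y),(\mathbf u,v))\sim\rho\otimes\rho$, define $V(\xi)=L(\mathbf x-\mathbf u)K(\cdot,\mathbf u)\in\mathcal H_K^p$. By (4) and $\mathbb E\|\mathbf x-\mathbf u\|_2^2\le2\mathbb E\|\mathbf x\|_2^2$,

$$|\ell_{\mathbf h}(\xi)-\ell_{\mathbf h'}(\xi)|\le|\langle\mathbf h-\mathbf h',V(\xi)\rangle|,\qquad \mathbb E\|V(\xi)\|_K^2\le2(\kappa L\tilde C)^2.$$

Let $\varepsilon$ be an independent uniform sign. We claim that, for every bounded continuous $F$ on the ball,

$$\mathbb E\sup_{\mathbf h}\{F(\mathbf h)+\mathcal E(\mathbf h)-\ell_{\mathbf h}(\xi)\}\le\mathbb E\sup_{\mathbf h}\{F(\mathbf h)+2\varepsilon\langle\mathbf h,V(\xi)\rangle\}.\tag{7}$$

Take an independent copy $\xi'$ of $\xi$. By Jensen's inequality, the left side is at most

$$\begin{aligned}
&\mathbb E\sup_{\mathbf h}\{F(\mathbf h)+\ell_{\mathbf h}(\xi')-\ell_{\mathbf h}(\xi)\}\\
&\quad=\tfrac12\mathbb E\sup_{\mathbf h,\mathbf h'}\{F(\mathbf h)+F(\mathbf h')+(\ell_{\mathbf h}-\ell_{\mathbf h'})(\xi')-(\ell_{\mathbf h}-\ell_{\mathbf h'})(\xi)\}\\
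&\quad\le\tfrac12\mathbb E\sup_{\mathbf h,\mathbf h'}\{F(\mathbf h)+F(\mathbf h')+|\langle\mathbf h-\mathbf h',V(\xi')\rangle|+|\langle\mathbf h-\mathbf h',V(\xi)\rangle|\}\\
&\quad\le\tfrac12\mathbb E\sup_{\mathbf h,\mathbf h'}\{F(\mathbf h)+F(\mathbf h')+2|\langle\mathbf h-\mathbf h',V(\xi)\rangle|\}.
\end{aligned}$$

The equality uses the exchangeability of $\xi$ and $\xi'$. The last step bounds the supremum of an average by the average of two identically distributed suprema. By symmetry in $\mathbf h,\mathbf h'$, the final absolute value can be dropped. The supremum then splits in two and gives the right side of (7).

Now let $m=\lfloor n/2\rfloor$, and take independent copies $(\xi_i,\varepsilon_i)_{i\le m}$ of $(\xi,\varepsilon)$. Apply (7) to one summand at a time, conditionally on the others. This gives

$$\mathbb E\sup_{\mathbf h}\frac1m\sum_{i=1}^m\{\mathcal E(\mathbf h)-\ell_{\mathbf h}(\xi_i)\}\le\frac{2r}m\,\mathbb E\Big\|\sum_{i=1}^m\varepsilon_iV(\xi_i)\Big\|_K\le\frac{4\kappa L\tilde Cr}{\sqrt{2m}},\tag{8}$$

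since the cross terms in the expected squared norm vanish.

Put $\Delta=(1-1/n)\mathcal E-\mathcal E_D$. The diagonal losses are zero, so $\mathbb E\Delta(\mathbf g)=0$ and

$$\Delta(\mathbf h)=\frac{n-1}n\cdot\frac1{n!}\sum_\tau\frac1m\sum_{i=1}^m\{\mathcal E(\mathbf h)-\ell_{\mathbf h}(z_{\tau(2i-1)},z_{\tau(2i)})\},$$

where $\tau$ runs over the permutations of $\{1,\dots,n\}$. Let $Z=\sup_{\mathbf h}\Delta(\mathbf h)-\Delta(\mathbf g)$. Applying (8) to each $\tau$ and using $2m\ge n-1$, we obtain $\mathbb EZ\le4\kappa L\tilde Cr/\sqrt n$.

Changing one observation moves each empirical risk by at most $2B/n$, and hence moves $Z$ by at most $4B/n$. By Lemma 1, $Z\le\mathbb EZ+B\sqrt{8\ln(1/\delta)/n}$ with confidence $1-\delta$. Finally,

$$(\mathcal E-\mathcal E_D)(\mathbf h)-(\mathcal E-\mathcal E_D)(\mathbf g)\le Z+B/n.$$

Since $1/n\le\sqrt{\ln(2/\delta)/n}$ and $\sqrt8+1<4$, (6) follows. ∎

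The two propositions add up to an oracle inequality.

*Theorem 1:* Let Assumption 1 hold, and fix $\mathbf g\in\mathcal H_K^p$, $\Lambda\ge0$, and $0<\delta\le1$. Outside an event of probability at most $\delta$, the condition $\|\mathbf K\|\le\Lambda$ implies

$$\mathcal E(\hat{\mathbf g})+\lambda\Omega(\hat{\mathbf g})-\mathcal E(\mathbf g)\le\sum_{l=1}^p\sqrt{a\lambda\pi_l}\,\|g_l\|_K+4B\sqrt{\frac{\ln(2/\delta)}n}+\frac{4\kappa L\tilde CB}{\lambda\pi_0}\sqrt{\frac\Lambda n}.\tag{9}$$

*Proof:* Comparison with zero in (1) gives $\lambda\Omega(\hat{\mathbf g})\le B$. A kernel expansion with coefficients $\boldsymbol\alpha$ has squared norm $\boldsymbol\alpha^T\mathbf K\boldsymbol\alpha\le\Lambda\|\boldsymbol\alpha\|_2^2$. Hence

$$\|\hat{\mathbf g}\|_K\le\sqrt\Lambda\sum_l\Omega(\hat g_l)\le r:=\frac{B\sqrt\Lambda}{\lambda\pi_0}.$$

Take $\mathbf h=\hat{\mathbf g}$ in (6) and add (5). ∎

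Under Assumptions 1–3, take $\mathbf g=\mathbf g^*$ and $\Lambda=cn^\mu$, and use $\sqrt{a\lambda\pi_l}\|g_l^*\|_K\le\lambda\pi_l\|g_l^*\|_K^2+a/4$. With confidence $1-\delta$, we get

$$\mathcal R\le\frac{p\|\phi'\|_\infty\tilde C}{2\sigma^2\sqrt n}+\frac{4\phi(0)}\sigma\sqrt{\frac{\ln(2/\delta)}n}+4\kappa\sqrt c\,\|\phi'\|_\infty T.\tag{10}$$

With $c=1$ as in [1], and using only $\kappa\le1$, this is term by term at least as strong as the sum of the estimates in [1, Propositions 1–4]. It already implies (2) whenever $\|\phi'\|_\infty\le1/4$. That covers the standard Gaussian, logistic, and sigmoid kernels considered in [1], for which $\|\phi'\|_\infty$ equals $(2\pi e)^{-1/2}$, $1/(6\sqrt3)$, and $1/(2\pi)$, respectively.

To obtain (2) for all $c$ and $\phi$, and the exponent in (3), we look more closely at Assumption 2.

*Lemma 2:* If $\|\mathbf K\|\le\Lambda$ almost surely at sample size $n$, then $\kappa^2\le\Lambda/n$.

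*Proof:* Fix $\mathbf x\in S$ and $\eta>0$. Choose a neighborhood $U$ of $\mathbf x$ such that $K\ge K(\mathbf x,\mathbf x)-\eta$ on $U\times U$. With positive probability all $n$ inputs fall in $U$, and then $\|\mathbf K\|\ge\mathbf 1^T\mathbf K\mathbf 1/n\ge n(K(\mathbf x,\mathbf x)-\eta)$. Let $\eta\to0$. ∎

We can now prove the main theorem of [1], together with an extension to kernels that vary with the sample size.

*Theorem 2:* Let Assumptions 1–3 hold and let $0<\delta\le1$. Then (2) holds with confidence $1-\delta$. For $\lambda=n^{-\nu}$ and $\sigma=n^{-\zeta}$ with $\nu,\zeta,\gamma>0$, so does (3), with $C$ independent of $n$ and $\delta$.

If $K$ is allowed to depend on $n$, with $\rho$, $\mathbf g^*$, $\phi$, and the $\pi_l$ fixed, then (3) still holds for all $n$, and (2) holds once $n^{(1-\mu)/2}\ge4c\|\phi'\|_\infty$.

*Proof:* Lemma 2 gives

$$\kappa^2\le cn^{\mu-1}.\tag{11}$$

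Thus the coefficient of $T$ in (10) is at most $4c\|\phi'\|_\infty n^{(\mu-1)/2}$. For a fixed kernel it is zero, because (11) holds for every $n$. This proves both claims about (2).

For (3), suppose first that $\mathbf g^*$ vanishes on $S$. Then $\mathcal E(\mathbf g^*)=\mathcal E(0)$. Theorem 1 with $\mathbf g=0$, together with (11), gives

$$\mathcal R\le4\phi(0)n^{\zeta-1/2}\sqrt{\ln(2/\delta)}+\frac{4c\|\phi'\|_\infty\phi(0)\tilde C}{\pi_0}\,n^{-\gamma}.$$

This implies (3), since $\zeta-1/2\le-\gamma/2$ and $\ln(2/\delta)\ge\ln2$.

Otherwise, $b=|g_l^*(\mathbf x)|>0$ for some $l$ and some $\mathbf x\in S$. From $b\le\kappa\|g_l^*\|_K$ and (11), we get $\lambda\|g_l^*\|_K^2\ge b^2n^{3\zeta}/c$. Since $\mathcal E(\hat{\mathbf g})+\lambda\Omega(\hat{\mathbf g})\le2B$,

$$\mathcal R\le2\phi(0)n^\zeta-\pi_lb^2n^{3\zeta}/c.$$

The right side is deterministic and is positive for only finitely many $n$. Hence (3) holds for a suitable $C$. ∎

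*Remark 1:* For a fixed kernel, Assumption 2 is degenerate, and Lemma 2 alone proves the literal statement of [1, Theorem 1]. Indeed, $\kappa=0$ forces every function in $\mathcal H_K$ to vanish on $S$, and $K(\cdot,\mathbf x)=0$ for $\mathbf x\in S$. Hence $\mathcal E(\mathbf g^*)=\mathcal E(0)$, and almost surely $\hat{\mathbf g}=0$ and $\mathcal R\le0$.

The same holds if the fixed kernel satisfies $\|\mathbf K\|=O(n^\mu)$ only in probability. For $\mathbf x\in S$, we have $\sum_jK(\mathbf x,\mathbf x_j)^2\le\|\mathbf K\|K(\mathbf x,\mathbf x)$, because the sampling map $\mathcal H_K\to\mathbb R^n$ has squared norm $\|\mathbf K\|$. The law of large numbers then gives $\int K(\mathbf x,\mathbf u)^2d\rho_{\mathcal X}(\mathbf u)=0$, and continuity gives $K(\mathbf x,\mathbf x)=0$.

*Remark 2:* Theorem 1 and (10) make no use of this degeneracy. In particular, $\Lambda=n$ is always admissible in (9), since $\|\mathbf K\|\le\operatorname{tr}\mathbf K\le n$. Under Assumptions 1 and 3 alone, the choice $\lambda=n^{1/6}\sigma^{-4/3}$ with $\sigma\le1$ gives

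$$\mathcal E(\hat{\mathbf g})-\mathcal E(\mathbf g^*)\le C'n^{-1/6}\sigma^{-5/3}\sqrt{\ln(2/\delta)}$$

with confidence $1-\delta$, where $C'$ is independent of $n$, $\sigma$, and $\delta$. This applies to a fixed Gaussian $K$, which Assumption 2 excludes.

*Remark 3:* The selection result [1, Theorem 3] also follows by direct comparison. We have $|\hat g_l(\mathbf x_j)|\le\sqrt n\,\Omega(\hat g_l)$. If $G$ is the empirical distribution function of the $l$th coordinates, then

$$\frac1{n^2}\sum_{i,j}|x_{il}-x_{jl}|=\int_{-\tilde C}^{\tilde C}2G(t)(1-G(t))\,dt\le\tilde C.$$

By (4), replacing $\hat g_l$ by zero raises $\mathcal E_D$ by at most $L\tilde C\sqrt n\,\Omega(\hat g_l)$, while it lowers the penalty by $\lambda\pi_l\Omega(\hat g_l)$. So $\hat g_l=0$ for every sample whenever $\lambda\pi_l\sigma^2n^{-1/2}>\tilde C\|\phi'\|_\infty$.

## IV. Conclusion

The excess risk bound for SGLML follows from an explicit ridge approximation and one uniform deviation estimate. These use only that the pairwise loss is bounded, Lipschitz, and zero on the diagonal. The printed constants and rate in full generality then follow from the eigenvalue assumption, which is very restrictive. The oracle inequality itself holds without that assumption and gives a vanishing excess risk bound for ordinary fixed kernels.
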